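# THE PRICE OF A LONG STEP IN DISTRIBUTED KERNEL ONLINE GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $J$ machines each run $t$ steps of unregularized kernel online gradient descent for least squares, with a common deterministic sequence of step sizes, and that their last iterates are averaged. We find the smallest worst-case mean squared error that arbitrary real step sizes can achieve, under a source condition of order $\beta\ge 1/2$, a capacity condition of order $0<s\le1$ and a fixed positive bound on the noise variance. For all $t$ and $J$ it is of order $(tJ)^{-2\beta/(2\beta+s)}+(tk)^{-2\beta}$, where $k$ is the largest integer in $[1,t]$ with $(et/k)^k\le J$, or $1$ if there is none. For polynomially many machines beyond $t^{2\beta+s-1}$, the exact leading constant is a staircase: each further factor $t$ in $J$ pays for one step of length of order $t$. We also find the exact constant when $J$ is superpolynomial and subexponential in $t$.

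*2020 Mathematics Subject Classification.* Primary: 68Q32, 62G08; Secondary: 62L20, 41A10.
*Key words and phrases.* Distributed learning, online gradient descent, long steps, lower bound, weighted polynomials.

## 1. Introduction.

Online gradient descent in a reproducing kernel Hilbert space needs no regularization term, because the step sizes control the complexity of its output [19]. Chen [4] analysed the steps $\eta_i=i^{-\theta}/\mu$ and pursued two improvements. The first was to relax the condition on $\mu$ to $\mu\ge\sup_xK(x,x)$, by bounding the $K$-norm of the iterates. The second was to reduce the variance by averaging $J$ independent runs. The error bounds stated in [4] are of order $t^{-2\beta/(2\beta+1)}$ for one machine and $J^{-1/2}t^{(\theta-1)/2}$ for the average, with $J$ limited to a power of $t$.

The two improvements interact. Averaging does not change the bias. Longer steps can reduce the bias, but they inflate the variance, which averaging can absorb. With many machines no single run has to be accurate, so the restriction on the steps may be dropped altogether. In this paper we determine how much is gained by doing so.

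Averaging is well understood for stable local algorithms. For ridge regression, optimal rates were obtained in [21, 11], and limits on the number of machines in [12]. For stochastic gradient methods with bounded steps, Lin and Cevher [10] obtain the optimal rate $N^{-2\beta/(2\beta+s)}$ of [3], where $N=tJ$, when $J\le N^\alpha$ with $\alpha<(2\beta+s-1)/(2\beta+s)$. Corollary 1 reaches this endpoint for one-pass online gradient descent and shows that no common deterministic choice of real steps passes it.

With exact gradients, Chebyshev steps [20] accelerate gradient descent, and the best squared error of a polynomial method is of order $t^{-4\beta}$ [14]. Long steps for general convex functions are studied in [2], and their behaviour under additive or bounded-variance gradient errors in [1, 22, 23]. Here the sampling error is multiplicative, so the costs of successive long steps multiply.

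The closest lower bounds come from distributed optimization [18, 15]. They use samples that are informative only with small probability, a device that we also use. For one round and $\log J\le t$, the bound for quadratics in [15] is of order $1/(t\log(eJ))$. It covers a much wider class of algorithms, on general quadratic sample losses. For the algorithm of [4] with $\beta=1/2$, Theorem 2.3 gives the exact asymptotic value in its range of $J$, and this value is larger by an unbounded factor of order $\log(t/\log J)$. A related exchange of variance for polynomial bias on rare events occurs in the prediction of unseen species [17].

Let $X$ be a compact subset of a Euclidean space, $K$ a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$, and $K_x=K(x,\cdot)$. Let $\rho$ be a probability measure on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho$. Write $\|\cdot\|_2$ for the norm of $L^2_{\rho_X}$ and $L_Kf=\int f(x)K_x\,d\rho_X(x)$. Fix $\beta\ge1/2$, $0<s\le1$ and $\sigma>0$. The class $\mathcal P$ consists of all $(X,K,\rho)$ with

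$$
\sup_xK(x,x)\le1,\qquad f_\rho=L_K^\beta g_\rho\ \text{ with }\|g_\rho\|_2\le1,\qquad \operatorname{Var}(y\mid x)\le\sigma^2,
$$

$$
\operatorname{tr}\big(L_K(L_K+\lambda I)^{-1}\big)\le\lambda^{-s}\qquad(\lambda>0).\tag{1}
$$

For $s=1$, condition (1) is automatic. This is the capacity-independent setting of [4].

Given independent samples $(x_i^j,y_i^j)$ from $\rho$, with $1\le i\le t$ and $1\le j\le J$, the algorithm is

$$
f_1^j=0,\qquad f_{i+1}^j=f_i^j-\eta_i\big(f_i^j(x_i^j)-y_i^j\big)K_{x_i^j},\qquad \bar f_{t+1}=\frac1J\sum_{j=1}^Jf_{t+1}^j.\tag{2}
$$

We study

$$
R_\eta=\sup_{\mathcal P}\mathbb E\|\bar f_{t+1}-f_\rho\|_2^2,\qquad R(t,J)=\inf_{\eta\in\mathbb R^t}R_\eta .
$$

The steps may have any size, sign and order, and may depend on $t,J,\beta,s,\sigma$. As in [4], they are deterministic and shared by all machines, and the average is unweighted. We make no claim about other distributed methods.

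Positive constants $c,C$, and those implied by $\asymp$, depend only on $\beta,s,\sigma$ unless stated otherwise. The symbol $\sim$ means that the ratio tends to $1$.

## 2. Main result.

Let $k_*=k_*(t,J)$ be the largest integer $k\in[1,t]$ with $(et/k)^k\le J$, and let $k_*=1$ if there is none.

**Theorem 2.1.** *Let $\beta\ge1/2$, $0<s\le1$ and $\sigma>0$. For all integers $t,J\ge1$,*

$$
R(t,J)\asymp (tJ)^{-\frac{2\beta}{2\beta+s}}+(tk_*)^{-2\beta}.
$$

**Corollary 1.** *Under the same assumptions, along any sequence with $N=tJ\to\infty$, we have $R(t,J)=O(N^{-2\beta/(2\beta+s)})$ if and only if $J=O(t^{2\beta+s-1})$, that is, $J=O(N^{(2\beta+s-1)/(2\beta+s)})$.*

**Proof.** By Theorem 2.1, the rate holds if and only if $N=O((tk_*)^{2\beta+s})$. Since $k_*\ge1$, the stated condition is sufficient. Since $k_*\le t$, the rate forces $J$ to be at most polynomial in $t$. Then $k_*$ is bounded, so $N=O(t^{2\beta+s})$. $\square$

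For polynomially many machines beyond this threshold, the error stays of order $t^{-2\beta}$, and long steps affect its constant. Let $\Pi_k$ be the set of real polynomials $q$ of degree at most $k$ with $q(0)=1$, and put

$$
E_k=\inf_{q\in\Pi_k}\ \sup_{u\ge0}\ u^{2\beta}e^{-4u}q(u)^2 .
$$

Thus $E_0=(\beta/(2e))^{2\beta}$.

**Theorem 2.2.** *Let $\beta\ge1/2$, $0<s\le1$ and $\sigma>0$, and fix an integer $k\ge0$. If $t\to\infty$, $J/t^{2\beta+s-1+k}\to\infty$ and $J/t^{2\beta+s+k}\to0$, then*

$$
t^{2\beta}R(t,J)\to E_k .
$$

*Moreover, $E_0>E_1>E_2>\cdots>0$.*

Within each of these ranges, extra machines bring no first-order gain. The value $E_k$ is approached by schedules with $k$ steps of order $t$ and all other steps in $[0,2)$.

For larger $J$ the staircase becomes a power law. Let $\mathcal F$ be the set of functions $F(y)=\int_{-1}^1e^{\mathrm i\zeta y}\varphi(\zeta)\,d\zeta$ with $\varphi$ integrable and $F(0)=1$, and put

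$$
B_\beta=\inf_{F\in\mathcal F}\ \sup_{y\in\mathbb R}|y|^{2\beta}|F(y)|.
$$

**Theorem 2.3.** *Let $\beta\ge1/2$, $0<s\le1$ and $\sigma>0$. If $t\to\infty$, $\log J/\log t\to\infty$ and $\log J/t\to0$, then*

$$
R(t,J)\sim B_\beta^2\left(\frac{\log(t/\log J)}{16\,t\log J}\right)^{2\beta}.
$$

*Here $0<B_\beta<\infty$ and $B_{1/2}=1$.*

For example, if $\beta=1/2$ and $J=\lceil\exp(t^\alpha)\rceil$ with $0<\alpha<1$, then $R(t,J)\sim(1-\alpha)\log t/(16t^{1+\alpha})$.

## 3. Proof of main result.

We first study $E_k$, then construct schedules, and then show which steps a good schedule can contain. The first two lemmas use classical ideas of weighted approximation: restriction of the range [13] and passage to entire functions [6].

**Lemma 3.1.** *Let $k\ge0$.*

(a) *There is $A=A(\beta)\ge2$ such that, for every $q\in\Pi_k$, the supremum of $u^\beta e^{-2u}|q(u)|$ over $u\ge0$ is attained in $[0,A(k+1)]$.*

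(b) *$E_k$ is attained by a polynomial $q_k(u)=\prod_{l=1}^k(1-a_lu)$ with all $a_l\ge0$, and*

$$
|q_k(u)|\le C^{k+1}\Big(1+\frac{|u|}{k+1}\Big)^k\qquad(u\in\mathbb R).\tag{3}
$$

(c) *$E_k>E_{k+1}>0$.*

**Proof.** Put $n=k+1$, and let $M$ be the maximum of $u^\beta e^{-2u}|q(u)|$ on $[n,2n]$. By Chebyshev's inequality, a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $\max\{1,2|y|\}^k$ at every real $y$. Hence

$$
|q(u)|\le Mn^{-\beta}e^{4n}(6+4|u|/n)^k\qquad(u\in\mathbb R).\tag{4}
$$

At $u=vn$ with $v\ge1$, the weighted value is at most $M\big(v^\beta e^{4-2v}(6+4v)\big)^n$. This is at most $M$ for $v\ge A$ if $A$ is large, which proves (a).

The weighted supremum is a norm on a finite-dimensional space, so $E_k$ is attained and positive. Factor a minimizer as $\prod_l(1-z_lu)$ with complex $z_l$. Since $|1-|z_l|u|\le|1-z_lu|$ for $u\ge0$, we may take $a_l=|z_l|$. Now (4) with $M\le\sqrt{E_0}$ gives (3).

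For (c), choose $0<u_0<1<u_1$ such that $(1+u)u^\beta e^{-2u}|q_k(u)|\le\sqrt{E_k}/2$ for all $u\ge0$ outside $[u_0,u_1]$. The weighted supremum of $(1-u/u_1)q_k(u)$ is then at most $\max\{1/2,1-u_0/u_1\}\sqrt{E_k}$. $\square$

**Lemma 3.2.** *We have $0<B_\beta<\infty$, $B_{1/2}=1$, and $E_k\sim B_\beta^2(16k)^{-2\beta}$ as $k\to\infty$. In particular, $E_k\asymp(k+1)^{-2\beta}$ for $k\ge0$.*

**Proof.** Write $\|g\|_*=\sup_y|y|^{2\beta}|g(y)|$. A smooth $\varphi$ supported in $(-1,1)$ shows that $B_\beta<\infty$. For $F\in\mathcal F$, Bernstein's inequality $\|F'\|_\infty\le\|F\|_\infty$ shows that $|F|\ge1/2$ on an interval of length $1$. Thus $B_\beta\ge2^{-1-2\beta}$. Applied to $yF(y)$ at $0$, the same inequality gives $B_{1/2}\ge1$, and $F(y)=\sin y/y$ gives equality.

Let $\psi_n$ be the orthonormal Hermite functions and $V_d$ the complex span of $\psi_0,\dots,\psi_d$. It consists of the polynomials of degree at most $d$ multiplied by $e^{-y^2/2}$. Substituting $u=y^2/4$ and taking even real parts, we get

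$$
\sqrt{E_k}=4^{-\beta}m_k,\qquad m_k=\min\{\|g\|_*:g\in V_{2k},\ g(0)=1\}.
$$

We must show that $m_k\sim B_\beta(2\sqrt k)^{-2\beta}$.

We use the following standard facts [16, Chapter 18]. Each $\psi_n$ is an eigenfunction of the unitary Fourier transform and satisfies $|\psi_n|\le1$. The functions $y\psi_n$ and $\psi_n'$ equal $\sqrt{n/2}\,\psi_{n-1}\pm\sqrt{(n+1)/2}\,\psi_{n+1}$, respectively. Finally,

$$
e^{\mathrm i\zeta y-y^2/2}=\pi^{1/4}e^{-\zeta^2/4}\sum_{n\ge0}\frac{(\mathrm i\zeta/\sqrt2)^n}{\sqrt{n!}}\psi_n(y),\tag{5}
$$

$$
\sum_{n\ge0}r^n\psi_n(\zeta)^2=\frac{1}{\sqrt{\pi(1-r^2)}}\exp\Big(-\frac{1-r}{1+r}\zeta^2\Big)\qquad(0<r<1).\tag{6}
$$

Put $\ell=\lceil2\beta\rceil$. In the rest of this proof, constants may also depend on $\vartheta$ and $F$.

*Upper estimate.* Fix $0<\vartheta<1$ and $F\in\mathcal F$ with $\|F\|_*<\infty$. If $|\zeta|\le2\vartheta\sqrt k$ and $n>2k$, then $\zeta^2/2\le\vartheta^2n$, so

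$$
e^{-\zeta^2/2}\frac{(\zeta^2/2)^n}{n!}\le\big(\vartheta^2e^{1-\vartheta^2}\big)^n .
$$

By (5), the Hermite coefficients of $F(2\vartheta\sqrt k\,y)e^{-y^2/2}$ with index $n>2k$ are at most $Ce^{-cn}$ in modulus. Also $(1+|y|)^{2\beta}|\psi_n(y)|\le C(n+1)^{\ell/2}$. The projection $g$ of this function onto $V_{2k}$ therefore satisfies

$$
g(0)=1+O(e^{-ck}),\qquad \|g\|_*\le(2\vartheta\sqrt k)^{-2\beta}\|F\|_*+O(e^{-ck}).
$$

Letting $\vartheta\uparrow1$ and optimizing over $F$ gives $\limsup(2\sqrt k)^{2\beta}m_k\le B_\beta$.

*Lower estimate.* Fix $\vartheta>1$ and let $g$ attain $m_k$. We have $\|g\|_\infty^2\le(2k+1)\int|g|^2$ and $|g(y)|\le m_0|y|^{-2\beta}$. Splitting the integral at $|y|=1/(8k+4)$ gives $\int|g|^2\le Ck^{4\beta-1}$. Hence the Fourier transform $\hat g$ and its first $\ell$ derivatives lie in $V_{2k+\ell}$ and have $L^2(\mathbb R)$-norms at most $Ck^C$.

Choose $r<1$ so close to $1$ that $\log(1/r)/(2\vartheta^2)<(1-r)/(1+r)$. By (6),

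$$
\sum_{n\le2k+\ell}\psi_n(\zeta)^2\le Ce^{-c\zeta^2}\qquad(|\zeta|\ge2\vartheta\sqrt k).
$$

Let $\chi$ be smooth, equal to $1$ on $[-\vartheta,\vartheta]$ and supported in $[-\vartheta^2,\vartheta^2]$. Define $g_1$ by $\hat g_1(\zeta)=\chi(\zeta/(2\sqrt k))\hat g(\zeta)$. By the Cauchy–Schwarz inequality, $\hat g-\hat g_1$ and its first $\ell$ derivatives have $L^1$-norms $O(e^{-ck})$. Thus $\sup_y(1+|y|)^{2\beta}|g-g_1|=O(e^{-ck})$. A dilate of $g_1/g_1(0)$ belongs to $\mathcal F$, so

$$
m_k\ge\big(1-O(e^{-ck})\big)B_\beta(2\vartheta^2\sqrt k)^{-2\beta}-O(e^{-ck}).
$$

Let $k\to\infty$ and then $\vartheta\downarrow1$. $\square$

We turn to the algorithm. We identify $f_\rho$ with a representative in $\mathcal H_K$ of norm at most $1$. On $\mathcal H_K$ put $L_x=\langle\cdot,K_x\rangle_KK_x$, so that $\mathbb EL_x=L_K\preceq I$ and $\|f\|_2^2=\langle f,L_Kf\rangle_K$. Write $\omega_i^n(\lambda)=\prod_{l=i}^n(1-\eta_l\lambda)$ and $\omega=\omega_1^t$.

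On one machine let $\Delta_i=f_i-f_\rho$ and $\xi_i=y_i-f_\rho(x_i)$. Then

$$
\Delta_{i+1}=(I-\eta_iL_{x_i})\Delta_i+\eta_i\xi_iK_{x_i}=(I-\eta_iL_K)\Delta_i+\eta_i\mathcal B_i,\tag{7}
$$

where $\mathcal B_i=L_K\Delta_i+(\xi_i-\Delta_i(x_i))K_{x_i}$ is a martingale difference. Since the machines are independent,

$$
\mathbb E\|\bar f_{t+1}-f_\rho\|_2^2=\|\omega(L_K)f_\rho\|_2^2+\frac1J\mathbb E\|\Delta_{t+1}-\mathbb E\Delta_{t+1}\|_2^2 .\tag{8}
$$

The first term is at most $\sup_{0\le\lambda\le1}\lambda^{2\beta}\omega(\lambda)^2$.

In place of the $K$-norm used in [4], we control the operator norm of $\Sigma_i=\mathbb E(\Delta_i\otimes\Delta_i)$, in the manner of [7]. Define the linear, order-preserving map $\mathcal M_h(Q)=\mathbb E[(I-hL_x)Q(I-hL_x)]$. By (7),

$$
\Sigma_1\preceq I,\qquad\Sigma_{i+1}\preceq\mathcal M_{\eta_i}(\Sigma_i)+\sigma^2\eta_i^2L_K .\tag{9}
$$

We have $L_xQL_x=\langle K_x,QK_x\rangle_KL_x$. Hence, if $Q\succeq0$ commutes with $L_K$,

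$$
\mathcal M_h(Q)\preceq Q-2hL_KQ+h^2\|Q\|L_K .\tag{10}
$$

For $0<\varepsilon\le1$, a *ramp of length $m$* is the sequence $\gamma_l=(2-\varepsilon)(l/m)^\varepsilon$, $l=1,\dots,m$. Its partial sums satisfy $\Gamma_l\ge l\gamma_l/(1+\varepsilon)$. The next lemma shows that a ramp reduces the cost of a preceding step $h$ from $h^2$ to $h^2/m$. Its main estimate is the adjoint of a noiseless last-iterate bound; see [5, 8] for bounds of that kind.

**Lemma 3.3.** *Let $0<\varepsilon\le1$, $b\ge2\sigma^2/\varepsilon$ and $\Sigma_i\preceq bI$.*

(a) *If $0\le\eta_i\le2-\varepsilon$, then $\Sigma_{i+1}\preceq bI$.*

(b) *If $\eta_i=h\ge0$ is followed by a ramp of length $m$, then $\Sigma_{i+m+1}\preceq b(1+C_\varepsilon h^2/m)I$.*

**Proof.** For $0\le\gamma\le2-\varepsilon$, (10) gives

$$
\mathcal M_\gamma(bI)+\sigma^2\gamma^2L_K\preceq bI-\gamma(b\varepsilon-\sigma^2\gamma)L_K\preceq bI .\tag{11}
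$$

This proves (a). In (b), (9) and (10) give $\Sigma_{i+1}\preceq bI+2bh^2L_K$. By (9), (11) and linearity, it suffices to prove

$$
\mathcal M_{\gamma_m}\cdots\mathcal M_{\gamma_1}(L_K)\preceq(C_\varepsilon/m)I .\tag{12}
$$

Put $u_l=1+\varepsilon\Gamma_l/5$ with $\Gamma_0=0$, and let $Q_l=L_K(I+u_lL_K)^{-1}$ and $\delta_l=\gamma_l^2/u_{l-1}\le4$. Then $L_K\preceq2Q_0$ and $\|Q_l\|\le1/u_l$. For $0\le\lambda\le1$,

$$
\frac{1-2\gamma_l\lambda}{1+u_{l-1}\lambda}+\delta_l
=\frac{1+\delta_l-\gamma_l(2-\gamma_l)\lambda}{1+u_{l-1}\lambda}
\le(1+\delta_l)\frac{1-\varepsilon\gamma_l\lambda/5}{1+u_{l-1}\lambda}
\le\frac{1+\delta_l}{1+u_l\lambda}.
$$

By (10), $\mathcal M_{\gamma_l}(Q_{l-1})\preceq(1+\delta_l)Q_l$. Since $u_{l-1}\ge\varepsilon\Gamma_l/5\ge\varepsilon l\gamma_l/10$, we have

$$
\sum_{l=1}^m\delta_l\le\frac{10}{\varepsilon}\sum_{l=1}^m\frac{\gamma_l}{l}\le\frac{20}{\varepsilon^2}.
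$$

Together with $u_m\ge\varepsilon m/10$, this proves (12). $\square$

For $0<a\le1$, a *closing block of length $n$ and height $a$* is the sequence $\alpha_n,\dots,\alpha_1$, in this order, where $\alpha_l=a(l/n)^{1/s}$. The sums $v_l=\alpha_1+\dots+\alpha_l$ satisfy $v_l\ge sl\alpha_l/2$. Power decay of this kind is shown in [9] to give optimal last-iterate rates under a fourth-moment condition, which is not needed here.

**Lemma 3.4.** *Suppose that the last $n$ steps form a closing block of height $a$, and that $\Sigma_{t-n+1}\preceq bI$ with $b\ge2\sigma^2$. With $P=\omega_{t-n+1}^t(L_K)$,*

$$
\mathbb E\|\Delta_{t+1}-P\Delta_{t-n+1}\|_2^2\le Cb\,a^sn^{s-1},\qquad\mathbb E\|P\Delta_{t-n+1}\|_2^2\le Cb\,(an)^{s-1}.
$$

**Proof.** For $r=1,2$ and $x\ge0$ we have $x^{r-1}(1+x)e^{-2x}\le1$. So (1) with $\lambda=1/v$ gives

$$
\operatorname{tr}(L_K^re^{-2vL_K})\le v^{s-r}\qquad(v>0).
$$

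The second expectation is at most $b\operatorname{tr}(L_Ke^{-2v_nL_K})\le bv_n^{s-1}$, as required.

By Lemma 3.3(a), $\Sigma_i\preceq bI$ throughout the block, and hence $\mathbb E\Delta_i(x)^2\le b$ for each $x$. It follows that

$$
\mathbb E(\mathcal B_i\otimes\mathcal B_i)\preceq\mathbb E[(\xi_i-\Delta_i(x_i))^2L_{x_i}]\preceq2bL_K .
$$

The steps after $\alpha_l$ sum to at least $v_l-1$. By (7) and orthogonality of martingale differences, the first expectation is at most

$$
2e^2b\sum_{l=1}^n\alpha_l^2v_l^{s-2}\le Cb\sum_{l=1}^n\alpha_l^sl^{s-2}=\frac{Cba^s}{n}\sum_{l=1}^nl^{s-1}\le Cb\,a^sn^{s-1}.\qquad\square
$$

**Proposition 1.** (a) *For all $t,J$, we have $R(t,J)\le C(N^{-2\beta/(2\beta+s)}+t^{-2\beta})$.*

(b) *For $0<\varepsilon\le1/8$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for every integer $k\ge0$ with $k+1\le c_\varepsilon t$,*

$$
R(t,J)\le\frac{E_k}{((1-4\varepsilon)t)^{2\beta}}+\frac{C_\varepsilon t^{s-1}}{J}\Big(\frac{C_\varepsilon t}{k+1}\Big)^k .\tag{13}
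$$

**Proof.** For (a), let $T=\min\{t,N^{1/(2\beta+s)}\}$ and use one closing block of length $t$ and height $T/t$. By (8) and Lemma 3.4 with $b=1+2\sigma^2$,

$$
R_\eta\le\sup_{\lambda\ge0}\lambda^{2\beta}e^{-sT\lambda}+CT^s/N\le CT^{-2\beta}.
$$

For (b), put $\tau=(1-4\varepsilon)t$ and $m=\lfloor(1-\varepsilon)t/(k+1)\rfloor-1$. Use $k+1$ ramps of length $m$, separated by the steps $\tau a_1,\dots,\tau a_k$, with $a_l$ from Lemma 3.1. The remaining $n\ge\varepsilon t$ steps form a closing block of height $1$. If $c_\varepsilon\le\varepsilon/2$, then $(k+1)m\ge(1-2\varepsilon)t$, and the ramp steps sum to at least

$$
\frac{2-\varepsilon}{1+\varepsilon}(1-2\varepsilon)t\ge2\tau .
$$

For $\lambda\le1/2$, each ramp or closing step $\gamma$ satisfies $0\le1-\gamma\lambda\le e^{-\gamma\lambda}$. Thus

$$
\lambda^{2\beta}\omega(\lambda)^2\le\lambda^{2\beta}e^{-4\tau\lambda}q_k(\tau\lambda)^2\le\tau^{-2\beta}E_k .
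$$

For $1/2\le\lambda\le1$, the ramp factors have modulus at most $1$. The closing block and (3) give

$$
|\omega(\lambda)|\le\Big(\frac{Ct}{k+1}\Big)^{k+1}e^{-s\varepsilon t/4}\le e^{-s\varepsilon t/8}
$$

when $c_\varepsilon$ is small. We have $t\ge1/c_\varepsilon$, and $\tau^{-2\beta}E_k\ge ct^{-4\beta}$ by Lemma 3.2. After decreasing $c_\varepsilon$, the first term of (8) is therefore at most $\tau^{-2\beta}E_k$.

Start Lemma 3.3 from $b_0=1+2\sigma^2/\varepsilon$. At the beginning of the closing block, $\Sigma_{t-n+1}\preceq bI$ with

$$
b=b_0\prod_{l=1}^k(1+v^2a_l^2)\le b_0\,q_k(-v)^2,\qquad v=\tau\sqrt{C_\varepsilon/m}.
$$

Enlarging $C_\varepsilon$, we have $v\le C_\varepsilon\sqrt{t(k+1)}$, so (3) gives $b\le C_\varepsilon(C_\varepsilon t/(k+1))^k$. Lemma 3.4 gives $\mathbb E\|\Delta_{t+1}\|_2^2\le C_\varepsilon bt^{s-1}$, and (13) follows from (8). $\square$

All our lower bounds come from one family of examples, in which $|y|\le1+\sigma$. They therefore also hold under the bounded-output assumption of [4]. Put

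$$
G_i(p)=1-p+p(1-\eta_i)^2 .
$$

For $0<p\le1$ we have $G_i(p)\ge1-p$ and, by Jensen's inequality, $G_i(p)\ge(1-\eta_ip)^2$.

**Lemma 3.5.** *For every $\eta\in\mathbb R^t$ and $0<p\le1$,*

$$
R_\eta\ge p^{2\beta}\omega(p)^2+\frac{\sigma^2p^{2-s}}{2J}\sum_{i=1}^t\eta_i^2\prod_{l>i}G_l(p),\tag{14}
$$

$$
R_\eta\ge\frac{p^{2\beta}}{J}\prod_{i=1}^tG_i(p).\tag{15}
$$

**Proof.** Let $D=\lfloor p^{-s}\rfloor$, so that $D\ge p^{-s}/2$ and $Dp\le1$. On $X=\{0,1,\dots,D\}$ let $K(x,x')=1$ if $x=x'\ne0$, and $K(x,x')=0$ otherwise. Give each nonzero point mass $p$ and give $0$ the rest. Let $f_\rho(0)=0$ and $f_\rho(x)=a$ elsewhere, where $Dpa^2=p^{2\beta}$. Let $y=f_\rho(x)\pm\sigma$ with an independent fair sign.

Then $L_Kf_\rho=pf_\rho$ and $\|f_\rho\|_2=p^\beta$. The trace in (1) is $Dp/(p+\lambda)\le D(p/\lambda)^s\le\lambda^{-s}$. So the example belongs to $\mathcal P$.

Fix $x\ne0$ and let $\chi_i$ be the indicator of $x_i=x$. By (7),

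$$
\Delta_{t+1}(x)=-a\prod_{i=1}^t(1-\eta_i\chi_i)+\sum_{i=1}^t\eta_i\chi_i\xi_i\prod_{l>i}(1-\eta_l\chi_l).
$$

These $t+1$ terms are uncorrelated, and $\mathbb E(1-\eta_i\chi_i)^2=G_i(p)$. Hence (8) equals

$$
p^{2\beta}\omega(p)^2+\frac{p^{2\beta}}J\Big(\prod_iG_i(p)-\omega(p)^2\Big)+\frac{Dp^2\sigma^2}J\sum_i\eta_i^2\prod_{l>i}G_l(p).
$$

Both inequalities follow. $\square$

Let $h_1\ge\dots\ge h_t$ be the numbers $|\eta_i|$ in decreasing order. Put

$$
\Phi(x)=x\log(et/x)\quad(0<x\le t),\qquad\Lambda=\log\big(4(1+\sigma^{-2})Jt\big).
$$

The function $\Phi$ is increasing, $\Phi(x)/x$ is decreasing and at least $1$, and

$$
\Phi(\delta x)\le\delta\big(1+\log(1/\delta)\big)\Phi(x)\qquad(0<\delta\le1).\tag{16}
$$

**Lemma 3.6.** *For every $\eta\in\mathbb R^t$ and $1\le n\le t$,*

$$
h_n\le2+5\sqrt{t/n}\,\big(4\sigma^{-2}Jt^{1-s}R_\eta\big)^{1/(2n)}.\tag{17}
$$

*If $R_\eta\le1$, $0<\nu<1/2$ and $\Lambda\le(1-2\nu)\Phi(n)$, then*

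$$
h_l\le11\,(t/l)^{1-\nu}\qquad(n\le l\le t).\tag{18}
$$

**Proof.** For (17) we may assume $h_n\ge2$. Take $p=n/(2t)$, so that $(1-p)^t\ge e^{-n}$. In the sum in (14), keep only the earliest of the $n$ steps of largest modulus. The other $n-1$ of these have $G_l(p)\ge ph_n^2/4$, and every remaining factor is at least $1-p$. Therefore

$$
R_\eta\ge\frac{\sigma^2p^{1-s}}{2J}\Big(\frac{ph_n^2}{4e}\Big)^n\ge\frac{\sigma^2t^{s-1}}{4J}\Big(\frac{nh_n^2}{8et}\Big)^n,
$$

which gives (17). Under the further assumptions, $e^{\Lambda/(2l)}\le(et/l)^{1/2-\nu}$ for $l\ge n$. Now (17) gives (18), since $2+5\sqrt e<11$. $\square$

For the exact constants we must also show that the remaining steps have average modulus at most $2+o(1)$.

**Lemma 3.7.** *Consider a sequence with $t\to\infty$, $\log J=o(t)$ and integers $0\le k=o(t)$, together with schedules satisfying $R_\eta\le1$ and*

$$
(k+1)h_{k+1}=o(t),\qquad\lim_{\delta\downarrow0}\ \limsup_{t\to\infty}\ \frac1t\sum_{k<l\le\delta t}h_l=0 .\tag{19}
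$$

*Then $R_\eta\ge(1-o(1))\,t^{-2\beta}E_k$.*

**Proof.** Fix $H\ge1$ and $0<p\le1/2$, and put $z_i=\min\{(1-\eta_i)^2,H^2\}$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$
\log G_i(p)\ge p(z_i-1)-p^2H^4 .
$$

By (15), $\sum_i\log G_i(p)\le\log J+2\beta\log(1/p)=o(t)$. Letting $t\to\infty$ and then $p\downarrow0$ gives $\limsup t^{-1}\sum_iz_i\le1$. As $\min\{|\eta_i|,H\}\le1+\sqrt{z_i}$, we obtain

$$
\limsup_{t\to\infty}\frac1t\sum_{l=1}^t\min\{h_l,H\}\le2 .
$$

In particular, for large $t$ at most $3t/H$ of the $h_l$ exceed $H$, and then

$$
\sum_{l>k}h_l\le\sum_{l=1}^t\min\{h_l,H\}+\sum_{k<l\le3t/H}h_l .
$$

Letting $H\to\infty$ and using (19) gives $\sum_{l>k}h_l\le(2+o(1))t$.

Write $\omega=qw$, where $q\in\Pi_k$ collects the factors of the $k$ steps of largest modulus. Uniformly for $0<p\le A(k+1)/t$ we have $p=o(1)$ and $ph_{k+1}=o(1)$. So there is $\tau\ge t$ with $\tau\sim t$ such that, on this interval,

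$$
w(p)\ge\prod_{l>k}(1-ph_l)\ge e^{-2\tau p}.
$$

Substitute $u=\tau p$ in the first term of (14). By Lemma 3.1(a),

$$
R_\eta\ge\tau^{-2\beta}\sup_{0<u\le A(k+1)}u^{2\beta}e^{-4u}q(u/\tau)^2\ge\tau^{-2\beta}E_k .\qquad\square
$$

**Proof of Theorem 2.1.** *Lower bound.* We have $1-\omega(p)=p\sum_i\eta_i\omega_{i+1}^t(p)$. By the Cauchy–Schwarz inequality and (14),

$$
R_\eta\ge p^{2\beta}\omega(p)^2+\frac{\sigma^2p^{-s}}{2N}(1-\omega(p))^2 .
$$

The choice $p=N^{-1/(2\beta+s)}$ gives $R_\eta\ge cN^{-2\beta/(2\beta+s)}$.

For the other term we may assume $R_\eta\le1$. If $k_*<t$, then $\log J<\Phi(k_*+1)\le2\Phi(k_*)$ and $\log(et)\le\Phi(k_*)$, so $\Lambda\le C_1\Phi(k_*)$. Choose an integer $M\ge2$ with $C_1(1+\log M)/M\le1/2$, and let $n=\min\{Mk_*,t\}$. If $n<t$, then (16) gives $\Lambda\le\Phi(n)/2$, and (18) with $\nu=1/4$ gives

$$
\sum_{l>n}h_l\le44t,\qquad h_l\le\frac{11t}{n+1}\quad(l>n).
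$$

If $n=t$, these statements are trivial.

Write $\omega=qw$, where $q\in\Pi_n$ collects the $n$ steps of largest modulus. Then $w(p)\ge e^{-88tp}$ for $0<p\le(n+1)/(22t)$. Put $u=22Atp$. This variable ranges over $(0,A(n+1)]$, and $w(p)\ge e^{-2u}$ because $A\ge2$. By (14), Lemma 3.1(a) and Lemma 3.2,

$$
R_\eta\ge(22At)^{-2\beta}E_n\ge c(tk_*)^{-2\beta}.
$$

*Upper bound.* Fix $\varepsilon=1/8$. For $1\le k\le t$ we have $\Phi(k)\ge\max\{k,\log(et)\}$. So the second term of (13) is at most $J^{-1}t^{-4\beta}e^{C_2\Phi(k)}$ for a constant $C_2$. Choose $0<\delta<1$ with $2\delta\le c_\varepsilon$ and $C_2\delta(1+\log(1/\delta))\le1$.

If $\delta k_*<1$, Proposition 1(a) suffices. Otherwise put $k=\lfloor\delta k_*\rfloor\ge1$. Then $k+1\le c_\varepsilon t$. Since $k_*>1$, (16) gives $C_2\Phi(k)\le\Phi(k_*)\le\log J$. By (13) and Lemma 3.2,

$$
R(t,J)\le C(tk_*)^{-2\beta}+t^{-4\beta}\le C(tk_*)^{-2\beta}.\qquad\square
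$$

**Proof of Theorem 2.2.** The strict inequalities are Lemma 3.1(c). For fixed $\varepsilon$, the second term of (13) is $O(t^{s-1+k}/J)=o(t^{-2\beta})$. Letting $\varepsilon\downarrow0$ gives $\limsup t^{2\beta}R(t,J)\le E_k$.

Now choose schedules with $R_\eta\sim R(t,J)$, so that $R_\eta=O(t^{-2\beta})$. Then $Jt^{1-s}R_\eta=o(t^{k+1})$, and (17) with $n=k+1$ gives $h_{k+1}=o(t)$. Since $\Lambda=O(\log t)$, there is a fixed $n_0$ with $\Lambda\le\Phi(n_0)/2$ for large $t$. By (18),

$$
\sum_{k<l\le\delta t}h_l\le n_0h_{k+1}+44\,\delta^{1/4}t\qquad(0<\delta\le1).
$$

Thus (19) holds, and Lemma 3.7 gives the matching lower bound. $\square$

**Proof of Theorem 2.3.** The assumptions imply $k_*\to\infty$ and $k_*\le\log J=o(t)$. Since

$$
\Phi(k_*)\le\log J<\Phi(k_*+1)\le(1+1/k_*)\Phi(k_*),
$$

we have $\Lambda\sim\log J\sim\Phi(k_*)$. Taking logarithms of $t/\log J\sim(t/k_*)/\log(et/k_*)$ shows that $\log(t/\log J)\sim\log(et/k_*)$. Hence

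$$
k_*\sim\frac{\log J}{\log(t/\log J)} .
$$

It remains to prove $R(t,J)\sim B_\beta^2(16tk_*)^{-2\beta}$. Note that $\Phi(k)\sim\vartheta\log J$ whenever $k\sim\vartheta k_*$ with $\vartheta>0$ fixed.

For the upper bound, fix $0<\vartheta<1$ and $\varepsilon$, and put $k=\lfloor\vartheta k_*\rfloor$. The second term of (13) is $J^{\vartheta-1+o(1)}=o(t^{-4\beta})$. By Lemma 3.2,

$$
R(t,J)\le(1+o(1))B_\beta^2\big(16(1-4\varepsilon)\vartheta\,tk_*\big)^{-2\beta}.
$$

Let $\varepsilon\downarrow0$ and $\vartheta\uparrow1$.

For the lower bound, fix $\vartheta>1$, put $k=\lceil\vartheta k_*\rceil$, and choose $\nu>0$ with $(1-2\nu)\vartheta>1$. Take schedules with $R_\eta\sim R(t,J)$. For large $t$ we have $R_\eta\le1$ and $\Lambda\le(1-2\nu)\Phi(k)$. By (18),

$$
\frac{(k+1)h_{k+1}}t\le11\Big(\frac{k+1}t\Big)^\nu,\qquad\frac1t\sum_{k<l\le\delta t}h_l\le\frac{11\delta^\nu}{\nu}\quad(0<\delta\le1).
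$$

So (19) holds. Lemmas 3.7 and 3.2 give

$$
R(t,J)\ge(1-o(1))B_\beta^2(16\vartheta\,tk_*)^{-2\beta}.
$$

Letting $\vartheta\downarrow1$ completes the proof. $\square$

## REFERENCES

[1] N. Agarwal, S. Goel and C. Zhang, Acceleration via fractal learning rate schedules, *International Conference on Machine Learning*, 2021.

[2] J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization, *Math. Program.*, 2025.

[3] A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, *Found. Comput. Math.*, **7** (2007), 331–368.

[4] X. Chen, Kernel-based online gradient descent using distributed approach, *Mathematical Foundations of Computing*, **2** (2019), 1–9.

[5] M. Dereziński and X. Dong, Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size, arXiv:2604.09909.

[6] M. I. Ganzburg, Limit theorems of polynomial approximation with exponential weights, *Mem. Amer. Math. Soc.*, **192** (2008).

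[7] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli and A. Sidford, Parallelizing stochastic gradient descent for least squares regression: Mini-batching, averaging, and model misspecification, *Journal of Machine Learning Research*, **18** (2018), Paper No. 223.

[8] R. Levinstein, A. Attia, M. Schliserman, U. Sherman, T. Koren, D. Soudry and I. Evron, Optimal rates in continual linear regression via increasing regularization, preprint, 2025.

[9] B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng and L. Wu, Optimal learning rate schedules under functional scaling laws: Power decay and warmup–stable–decay, *Conference on Learning Theory*, 2026, arXiv:2602.06797.

[10] J. Lin and V. Cevher, Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms, *Journal of Machine Learning Research*, **21** (2020), arXiv:1801.07226.

[11] S. B. Lin, X. Guo and D. X. Zhou, Distributed learning with regularized least squares, *Journal of Machine Learning Research*, **18** (2017), Paper No. 92.

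[12] M. Liu, Z. Shang and G. Cheng, How many machines can we use in parallel computing for kernel ridge regression?, arXiv:1805.09948.

[13] H. N. Mhaskar and E. B. Saff, Where does the sup norm of a weighted polynomial live?, *Constr. Approx.*, **1** (1985), 71–91.

[14] A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity*, **8** (1992), 153–175.

[15] K. Novoselov, Y. Dorn, D. Dvinskikh and A. Gasnikov, The minimax complexity of federated optimization under interpolation: The role of oracle models, arXiv:2610.38354.

[16] F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

[17] A. Orlitsky, A. T. Suresh and Y. Wu, Optimal prediction of the number of unseen species, *Proc. Natl. Acad. Sci. USA*, **113** (2016), 13283–13288.

[18] B. Woodworth, B. Bullins, O. Shamir and N. Srebro, The min-max complexity of distributed stochastic convex optimization with intermittent communication, *Conference on Learning Theory*, 2021.

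[19] Y. Ying and M. Pontil, Online gradient descent learning algorithms, *Found. Comput. Math.*, **8** (2008), 561–596.

[20] D. Young, On Richardson's method for solving linear systems with positive definite matrices, *J. Math. and Phys.*, **32** (1953), 243–255.

[21] Y. Zhang, J. C. Duchi and M. J. Wainwright, Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates, *Journal of Machine Learning Research*, **16** (2015), 3299–3340.

[22] A near optimal stepsize schedule for stochastic gradient method in smooth convex optimization, preprint, arXiv:2612.38556.

[23] The sample cost of long gradient steps, preprint, arXiv:2612.50733.
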